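\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}\mid{#2}\big\}}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\closu}{\operatorname{cl}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\GF}{\Gamma_0(X)}
\newcommand{\hS}{\widehat S}
\newcommand{\hf}{\widehat f}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
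\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{Nonexpansive linear operators and proximal mappings:\\
existence and uniqueness of phantom cycles and gap vectors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke and Wang attached phantom cycles and a phantom gap vector to a convex
function $f$ and a linear isometry $R$ of finite order, and used them to describe
the fixed points of $\Prox_fR$. We extend their theorem to every nonexpansive
linear operator $R$. Under a qualification that reduces to theirs, phantom cycles
exist, they determine the classical cycles, and they are exactly the limits of
classical cycles of functions decreasing to $f$. They are always unique if and
only if $\Id-R$ is angle-bounded. The theorem keeps its original form if and only
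if $\Id-R$ has closed range. As an application, we extend the solution of the
geometry conjecture from periodic to ergodic families of convex sets in a
Euclidean space.
\end{abstract}

\section{Introduction}

The geometry conjecture of Bauschke, Borwein and Lewis \cite{BBL} describes the
cycles of finitely many projections by means of a gap vector. Its solution by
Alwadani, Bauschke, Revalski and Wang \cite{ABRW} produces such a vector even when
there is no cycle. The construction was carried over to proximal mappings in
\cite{ABW}, and to isometries $R$ with $R^m=\Id$ by Simons \cite{simons}. The
theorem of Bauschke and Wang \cite{BW} covers both extensions, and it is the most
general result of this kind that we know of. Classical cycles of resolvents have
since been studied in \cite{alwadani}.

\emph{Contributions.}
The proofs in \cite{simons,BW} invert $R-\Id$ on $(\Fix R)^\perp$ by a polynomial
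in $R$. We treat an \emph{arbitrary} nonexpansive linear $R$, for which a bounded
inverse need not exist, and we determine which parts of the theory survive.
\begin{enumerate}
\item For every such $R$, phantom cycles exist and characterize the classical
cycles (Lemma~\ref{l:simons} and Theorem~\ref{t:classical}).
\item The phantom cycles of $f$ are precisely the limits of classical cycles of
functions decreasing to $f$ (Theorem~\ref{t:limits}). This also shows that the
qualification on $f$ is sharp, already when $R^m=\Id$.
\item Uniqueness holds for all qualified $f$ if and only if $\Id-R$ is
angle-bounded. For every other $R$, there is a closed affine subspace whose
truncations by balls have weakly divergent gap vectors (Theorem~\ref{t:unique}).
\item The theorem of \cite{BW} holds verbatim if and only if $\ran(\Id-R)$ is
closed (Theorem~\ref{t:closed}). In finite dimensions it thus holds for all
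nonexpansive linear $R$.
\item If the cyclic shift is replaced by an ergodic shift, angle-boundedness may
be lost. Nevertheless, uniqueness persists for integral functionals over a
finite-dimensional space (Theorem~\ref{t:ergodic}). It can fail over an
infinite-dimensional one (Example~\ref{ex:infinite}).
\end{enumerate}

\emph{Notation and terminology.}
Standard facts of convex analysis are taken from \cite{BC}. Let $X$ be a real
Hilbert space, let $B_r$ be its closed ball of radius $r$ about $0$, and let $\GF$
be the class of proper lower semicontinuous convex functions on $X$. We write
$f^*$, $\partial f$, $\Prox_f$ and $\closu f$ for the conjugate, subdifferential,
proximal mapping and lower semicontinuous convex hull of $f$, and $\Box$ for
infimal convolution. The symbols $\iota_C$, $\sigma_C$, $N_C$ and $P_C$ stand for
the indicator function, support function, normal cone and projection of a set
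$C$. In the whole paper,
\[
R\colon X\to X\ \text{is linear and nonexpansive},\qquad
S=R-\Id,\qquad Y=(\Fix R)^\perp .
\]

\emph{Background and motivation.}
A \emph{(classical) cycle} of $f\in\GF$ is a vector $z$ with $z=\Prox_fRz$, and
$Sz$ is then its \emph{gap vector}. By the Fenchel--Young inequality,
\begin{equation}\label{e:cycle}
z=\Prox_fRz\ \Leftrightarrow\ Sz\in\partial f(z)\ \Leftrightarrow\
f(z)+f^*(Sz)-\scal{Sz}{z}\le 0,
\end{equation}
and the last inequality can only hold with equality. For the right shift on a
product of $m$ spaces and $f=f_1\oplus\cdots\oplus f_m$, this says that
$z_i=\Prox_{f_i}z_{i-1}$ for $i\in\ZZ/m\ZZ$. The result that we improve is the
following. Our proofs do not use it.

\begin{fact}[{Bauschke--Wang \cite[Lemma 3.1, Theorems 4.6 and 5.1]{BW}}]\label{f:BW}
Suppose that $R$ is an isometry with $R^m=\Id$. Let $f\in\GF$ satisfy
$Y\cap\dom f^*\ne\varnothing$, and put $g=\closu(f\Box\iota_{Y^\perp})$.
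\begin{enumerate}
\item Exactly one pair $(e,d)\in Y\times Y$ satisfies $d=Se$ and
$f^*(d)+\scal{y-d}{e}-f^*(y)\le0$ for all $y\in Y\cap\dom f^*$.
\item A vector $z$ is a cycle of $f$ if and only if $Sz=d$ and $f(z)=g(e)$.
\item The cycles of $g$, called the phantom cycles of $f$, form the set
$e+Y^\perp$. They all have the gap vector $d$.
\end{enumerate}
\end{fact}

\emph{Outline.}
Section~\ref{s:energy} introduces the space in which phantom cycles live.
Section~\ref{s:simons} proves Simons's lemma for nonexpansive operators.
Classical and phantom cycles are characterized in Section~\ref{s:char}, and the
uniqueness question is settled in Section~\ref{s:unique}. Ergodic shifts are the
subject of Section~\ref{s:ergodic}.

\section{The associated energy space}\label{s:energy}

As in \cite[Theorem 3]{simons}, we start from the identity
$\|Sx\|^2+2\scal{Sx}{x}=\|Rx\|^2-\|x\|^2$. Applied to $R$ and to $R^*$, it shows
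that $|x|_R=\sqrt{-\scal{Sx}{x}}$ is a Hilbertian seminorm with
\begin{equation}\label{e:coco}
\max\{\|Sx\|,\|S^*x\|\}\le\sqrt2\,|x|_R\le 2\|x\|,
\end{equation}
and that $\|Sx\|=\sqrt2\,|x|_R$ when $R$ is an isometry. Hence
$\ker S=\ker S^*=\menge{x}{|x|_R=0}$, $\overline{\ran S}=Y$, and
$|x|_R=|P_Yx|_R$.

Let $E$ be the Hilbert space obtained by completing $(Y,|\cdot|_R)$, and let
$J\colon X\to E\colon x\mapsto P_Yx$. Then $J$ is bounded, it has dense range, and
$\|Jx\|_E=|x|_R$. By \eqref{e:coco}, there is a unique bounded linear operator
$\hS\colon E\to Y$ with $\hS J=S$. Set
\[
D=\menge{y\in X}{(\exists\gamma\ge0)(\forall x\in X)\ \scal yx\le\gamma|x|_R}.
\]
Each $y\in D$ defines a continuous linear functional $[y,\cdot]$ on $E$ through
$[y,Jx]=\scal yx$. By the Riesz theorem in $X$, every continuous linear functional
on $E$ has this form. From \eqref{e:coco} we get $\ran S\subseteq D\subseteq Y$.
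Polarization and density give
\begin{equation}\label{e:polar}
(\forall x\in X)(\forall u\in E)\quad [Sx,u]+\scal{\hS u}{x}=-2\scal{Jx}{u}_E .
\end{equation}
For Markov operators, $E$ and $D$ correspond to the spaces $H_1$ and $H_{-1}$ of
Kipnis--Varadhan theory \cite{KV}. The next notion goes back to Amann \cite{amann}.

\begin{definition}
The operator $\Id-R$ is \emph{angle-bounded} if there is $\kappa\ge0$ such that
$|\scal{Sx}{y}|\le\kappa|x|_R|y|_R$ for all $x,y\in X$.
\end{definition}

\begin{proposition}\label{p:basic}
The following hold:
\begin{enumerate}
\item If $R^m=\Id$ for some $m\ge1$, then $\ran S$ is closed.
\item If $\ran S$ is closed, then $E=Y$ with equivalent norms, $D=Y$, and $\Id-R$
is angle-bounded.
\item $\Id-R$ is angle-bounded if and only if $\hS(E)\subseteq D$. In this case
$[\hS u,u]=-\|u\|_E^2$ for all $u\in E$, and so $\hS$ is injective.
\item Let $R$ be an isometry. Then $\hS\colon E\to Y$ is bijective with
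$\|\hS u\|^2=2\|u\|_E^2$, and $\Id-R$ is angle-bounded if and only if $\ran S$ is
closed. If $R$ is also surjective, then $D=\ran S$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i): Let $y\in Y$. Since $R(Y)\subseteq Y$, we have
$\sum_{i=1}^mR^iy\in Y\cap\Fix R=\{0\}$. Thus $my=\sum_{i=1}^m(y-R^iy)\in\ran S$.

(ii): Here $S|_Y\colon Y\to Y$ is bijective, so
$\|P_Yx\|\le\gamma\|Sx\|\le\sqrt2\gamma|x|_R$ for some $\gamma$. This gives the
first two claims, and $|\scal{Sx}{y}|\le\|Sx\|\|P_Yy\|\le2\gamma|x|_R|y|_R$.

(iii): If $\Id-R$ is angle-bounded, then
$|\scal{\hS u}{y}|\le\kappa\|u\|_E|y|_R$ by density. So $\hS u\in D$, and the
bilinear form $[\hS u,v]$ is bounded on $E\times E$. The identity
$[\hS u,u]=-\|u\|_E^2$ therefore extends from $J(X)$ to $E$. Conversely, let
$\hS(E)\subseteq D$. The continuous functionals $u\mapsto\scal{\hS u}{y}$ with
$|y|_R\le1$ are pointwise bounded on $E$. By the uniform boundedness principle,
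their norms are bounded by some $\kappa$.

(iv): The norm identity extends by density. Hence $\hS$ is injective with closed
range, and this range is $Y$. Angle-boundedness now reads
$|\scal{Sx}{y}|\le\frac\kappa2\|Sx\|\|Sy\|$. It implies
$\|P_Yy\|\le\frac\kappa2\|Sy\|$, so that $\ran S$ is closed; the converse is (ii).
Finally, if $y\in D$, then $Sx\mapsto\scal yx$ is a bounded functional on
$\ran S$, and thus $y\in\ran S^*$. When $R$ is surjective, $S^*=-SR^*$.
\end{proof}

\begin{example}\label{ex:classes}
\begin{enumerate}
\item If $\dim X<\infty$, then $\ran S$ is closed. This covers the planar
rotations of infinite order.
\item If $R=R^*$, then $\Id-R$ is angle-bounded with $\kappa=1$. For
$(Rx)_k=(x_{k-1}+x_{k+1})/2$ on $\ell^2(\ZZ)$, the range of $S$ is not closed.
\item If $R=P_m\cdots P_1$ is a product of orthogonal projections, then $\Id-R$ is
angle-bounded; compare \cite{DD}. Indeed, put $x_0=x$ and $x_i=P_ix_{i-1}$, and
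define $y_i$ likewise. Then
$\sum_i\|x_{i-1}-x_i\|^2=\|x\|^2-\|Rx\|^2\le2|x|_R^2$, and therefore
$|\scal{Sx}{y}|=|\sum_i\scal{x_{i-1}-x_i}{y-y_i}|\le2m|x|_R|y|_R$.
\item The shift on $\ell^2(\ZZ)$ and an irrational translation on $L^2(\RR/\ZZ)$
are unitary, and $1$ is an accumulation point of their spectra. So $\ran S$ is not
closed, and $\Id-R$ is not angle-bounded.
\end{enumerate}
\end{example}

\section{Simons's lemma for nonexpansive operators}\label{s:simons}

We call $f\in\GF$ \emph{admissible} if $D\cap\dom f^*\neq\varnothing$. When
$\ran S$ is closed, this is the qualification of Fact~\ref{f:BW}. Functions that
are bounded below, and indicator functions in particular, are admissible for every
$R$. For $f\in\GF$, define
\[
\hf\colon E\to[-\infty,+\infty]\colon u\mapsto
\inf\menge{\liminf_n f(x_n)}{Jx_n\to u}.
\]
A diagonal argument shows that the infimum is attained. The epigraph of $\hf$ is
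the closure of $\menge{(Jx,t)}{f(x)\le t}$. Hence $\hf$ is convex and lower
semicontinuous, $\hf\circ J\le f$, and
\begin{equation}\label{e:conj}
(\forall y\in D)\quad \sup_{u\in E}\big([y,u]-\hf(u)\big)=f^*(y).
\end{equation}
It follows that $\hf\in\Gamma_0(E)$ if and only if $f$ is admissible.

\begin{definition}\label{d:phantom}
Let $f$ be admissible, and set
\[
\Phi_f\colon E\to\left]-\infty,+\infty\right]\colon
u\mapsto\hf(u)+f^*(\hS u)+\|u\|_E^2 .
\]
If $\Phi_f(e)\le0$, then $e$ is a \emph{phantom cycle} of $f$, and $\hS e$ is a
\emph{phantom gap vector} of $f$.
\end{definition}

Our phantom cycles are taken modulo $\Fix R$. Theorem~\ref{t:closed} will show
that those of Fact~\ref{f:BW} are their preimages under $J$.

\begin{remark}
Writing an inclusion as the vanishing of a Fenchel--Young gap is the idea of the
Br\'ezis--Ekeland principle \cite{BE}; for cycles it appears in \cite{simons,BW}.
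The difference here is that $\hS u$ may lie outside $D$, so $\Phi_f$ may take
negative values. Phantom cycles then resemble the weak solutions of parabolic
variational inequalities \cite{brezis,MP}, which need not be unique either.
\end{remark}

\begin{definition}
A sequence $(z_n)$ in $X$ is an \emph{approximating sequence} for $f\in\GF$ if
there are functions $f_1\ge f_2\ge\cdots$ in $\GF$ such that
$\closu(\inf_nf_n)=f$ and $z_n$ is a classical cycle of $f_n$ for every $n$.
\end{definition}

Approximating sequences always exist. For $f_n=f+\frac1{2n}\|\cdot\|^2$, the
mapping $\Prox_{f_n}R$ is a Banach contraction. One may also take
$f_n=f+\iota_{B_{r_n}}$, where $r_n\uparrow\infty$ and $B_{r_1}$ meets $\dom f$.
Then $\Prox_{f_n}R$ is a nonexpansive self-mapping of $B_{r_n}$, and it has a fixed
point by the Browder--G\"ohde--Kirk theorem.

\begin{lemma}\label{l:limit}
Let $f$ be admissible, and let $(z_n)$ be an approximating sequence for $f$. Then
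$(Jz_n)$ is bounded in $E$. If $Jz_n\rightharpoonup u$ and $\|Jz_n\|_E\to\rho$
along a subsequence, then
\begin{equation}\label{e:defect}
\Phi_f(u)\le\|u\|_E^2-\rho^2\le0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $k\le n$ and $x\in\dom f_k$. Then $f_n(z_n)\ge f(z_n)\ge\hf(Jz_n)$ and
$f_n^*(Sz_n)\ge\scal{Sz_n}{x}-f_k(x)$. So \eqref{e:cycle}, applied to $f_n$, gives
\begin{equation}\label{e:apriori}
\hf(Jz_n)+\|Jz_n\|_E^2+\scal{\hS Jz_n}{x}-f_k(x)\le0 .
\end{equation}
Fix $k=1$ and $x$. Since $\hf$ has a continuous affine minorant,
\eqref{e:apriori} bounds $\|Jz_n\|_E^2$ by an affine function of $\|Jz_n\|_E$. This
proves boundedness. Now pass to the limit in \eqref{e:apriori} along the
subsequence. As $\hf$ is weakly lower semicontinuous, we obtain
$\hf(u)+\rho^2+\scal{\hS u}{x}-f_k(x)\le0$ for all $k$ and all $x\in\dom f_k$.
Since $\sup_kf_k^*=(\inf_kf_k)^*=f^*$, taking the supremum yields the first
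inequality in \eqref{e:defect}. The second is the weak lower semicontinuity of the
norm.
\end{proof}

The next lemma extends \cite[Lemma 16]{simons} and the existence part of
Fact~\ref{f:BW}(i).

\begin{lemma}\label{l:simons}
Let $f$ be admissible. Then the following hold:
\begin{enumerate}
\item The phantom cycles of $f$ form a nonempty, convex and weakly compact subset
of $E$. It contains the unique minimizer of $\Phi_f$.
\item A vector $e\in E$ is a phantom cycle if and only if
\[
(\forall y\in D\cap\dom f^*)\quad f^*(\hS e)+\|e\|_E^2+[y,e]-f^*(y)\le0 .
\]
\item Every phantom cycle $e$ satisfies
\[
(\forall x\in X)\quad\|Jx-e\|_E^2\le f(x)+f^*(Sx)-\scal{Sx}{x}.
\]
\item If $\Phi_f\ge0$, then $f$ has exactly one phantom cycle $e$. Moreover,
$Jz_n\to e$ and $Sz_n\to\hS e$ in norm for every approximating sequence $(z_n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Lemma~\ref{l:limit} provides a phantom cycle. Hence $\Phi_f$ is proper. It is
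also lower semicontinuous and strongly convex, and the other claims follow.

(ii): By \eqref{e:conj} and the Fenchel--Moreau theorem,
$\hf(e)=\sup_{y\in D}([y,e]-f^*(y))$.

(iii): We have $\hf(e)+f^*(Sx)\ge[Sx,e]$ by \eqref{e:conj}, and also
$f(x)+f^*(\hS e)\ge\scal{\hS e}{x}$. Adding these and using \eqref{e:polar}, we get
\[
\Phi_f(e)+f(x)+f^*(Sx)-\scal{Sx}{x}\ge\|e\|_E^2-2\scal{Jx}{e}_E+\|Jx\|_E^2 .
\]
It remains to recall that $\Phi_f(e)\le0$.

(iv): Every phantom cycle now minimizes $\Phi_f$, so there is only one. In
Lemma~\ref{l:limit} we must therefore have $u=e$ and $\rho=\|e\|_E$. Thus every
subsequence of $(Jz_n)$ has a further subsequence converging to $e$ in norm.
Finally, $Sz_n=\hS Jz_n$.
\end{proof}

\section{Characterizations of classical and phantom cycles}\label{s:char}

Any one phantom cycle is enough to identify all classical cycles.

\begin{theorem}\label{t:classical}
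Let $f$ be admissible, let $e$ be a phantom cycle of $f$, and put $d=\hS e$. For
$z\in X$, the following are equivalent:
\begin{enumerate}
\item $z=\Prox_fRz$.
\item $f(z)+f^*(Sz)+|z|_R^2=0$.
\item $Jz=e$ and $f(z)=\hf(e)$.
\end{enumerate}
In particular, if $f$ has a classical cycle, then it has only one phantom cycle,
and $d$ is its only gap vector. If $R$ is an isometry or $\Id-R$ is angle-bounded,
then $Jz=e$ is equivalent to $Sz=d$.
\end{theorem}

\begin{proof}
(i)$\Leftrightarrow$(ii): This is \eqref{e:cycle}.

(ii)$\Rightarrow$(iii): Lemma~\ref{l:simons}(iii) gives $Jz=e$. By \eqref{e:conj},
$\hf(e)\ge\scal{Sz}{z}-f^*(Sz)=f(z)\ge\hf(e)$.

(iii)$\Rightarrow$(i): We have $f(z)+f^*(Sz)-\scal{Sz}{z}=\Phi_f(e)\le0$, so
\eqref{e:cycle} applies.

In the two cases of the last sentence, $\hS$ is injective by
Proposition~\ref{p:basic}.
\end{proof}

\begin{corollary}
Let $C\subseteq X$ be nonempty, closed and convex, and let $e$ be a phantom cycle
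of $\iota_C$. Then $\Fix(P_CR)=C\cap J^{-1}(e)$. If $R$ is an isometry, of finite
order or not, this set equals $C\cap S^{-1}(\hS e)$.
\end{corollary}

\begin{proof}
For $f=\iota_C$ we have $\hf=\iota_{\overline{J(C)}}$, and hence $\hf(e)=0$.
\end{proof}

Our next result describes phantom cycles purely in terms of classical ones. It
shows that Definition~\ref{d:phantom} admits no superfluous vectors.

\begin{theorem}\label{t:limits}
Let $f\in\GF$ and $u\in E$. If $f$ is admissible, then the following are
equivalent:
\begin{enumerate}
\item $u$ is a phantom cycle of $f$.
\item $Jz_n\to u$ in norm for some approximating sequence $(z_n)$ for $f$.
\item $u$ is a weak cluster point of $(Jz_n)$ for some approximating sequence
$(z_n)$ for $f$.
\end{enumerate}
If $f$ is not admissible, then \textup{(ii)} holds for every
$u\in\overline{J(\dom f)}$.
\end{theorem}

\begin{proof}
The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is
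Lemma~\ref{l:limit}. We prove (i)$\Rightarrow$(ii) and the last assertion together.
If $f$ is not admissible, then $\hf$ is an improper lower semicontinuous convex
function, so it takes no finite value. It therefore equals $-\infty$ on
$J(\dom f)$, and hence on the closure of this set.

In either case, choose $x_j\in\dom f$ with $Jx_j\to u$ and $f(x_j)\to\hf(u)$.
Consider the affine functions
\[
\ell_j(x)=f(x_j)+\scal{Sx_j}{x-x_j}=f(x_j)+\|Jx_j\|_E^2+\scal{Sx_j}{x}.
\]
We claim that
\begin{equation}\label{e:minor}
(\forall r>0)\quad\limsup_j\ \sup_{x\in B_r}\big(\ell_j(x)-f(x)\big)\le0 .
\end{equation}
If $u$ is a phantom cycle, the supremum is at most
$f(x_j)+\|Jx_j\|_E^2+f^*(\hS u)+r\|Sx_j-\hS u\|$, which tends to
$\Phi_f(u)\le0$. If $f$ is not admissible, then $f(x_j)\to-\infty$, while
$(Jx_j)$ and $(Sx_j)$ are bounded and $f$ is bounded below on $B_r$. This proves
\eqref{e:minor}.

Put $r_1=1$. Given $r_n$, use \eqref{e:minor} to choose $j_n\ge n$ with
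$\ell_{j_n}\le f+2^{-n}$ on $B_{r_n}$. Then put $z_n=x_{j_n}$ and
$r_{n+1}=\max\{r_n+1,\|z_n\|\}$. Define $f_n=\closu g_n$, where
\[
g_n(x)=\begin{cases}
f(x)+2^{-n},&\text{if }x=z_n;\\
f(x)+2^{1-n},&\text{if }x\in B_{r_n}\smallsetminus\{z_n\};\\
+\infty,&\text{otherwise.}
\end{cases}
\]
On $B_{r_{n+1}}\supseteq\dom g_n$ we have $g_{n+1}\le f+2^{-n}\le g_n$. Hence
$f_{n+1}\le f_n$. Moreover $f\le f_n\le g_n$, so $f_n\in\GF$ and $f_n\to f$
pointwise. The affine function $\ell_{j_n}+2^{-n}$ minorizes $g_n$ and agrees with
it at $z_n$. The same is then true of $f_n$, which means that
$Sz_n\in\partial f_n(z_n)$. Thus $(z_n)$ is an approximating sequence, and
$Jz_n\to u$.
\end{proof}

\begin{remark}
If $f$ is not admissible, then every vector in $S(\dom f)$ is the limit of the gap
vectors of some approximating sequence. So the qualification in Fact~\ref{f:BW} is
necessary for these limits to be unique, apart from the trivial case in which $S$
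is constant on $\dom f$.
\end{remark}

\section{Uniqueness of phantom cycles and phantom gap vectors}\label{s:unique}

\subsection{Angle-bounded displacement mappings}

Write $M=\Id-R$. For a closed subspace $W$ of $X$, let $M_W=P_WM|_W$. This operator
is monotone. For $a\in W\smallsetminus\{0\}$ and $\varepsilon>0$ we therefore have
\begin{equation}\label{e:phi}
0<\varphi_{W,a}(\varepsilon):=\scal{a}{(M_W+\varepsilon\Id)^{-1}a}
\le\|a\|^2/\varepsilon .
\end{equation}
If $M_W$ is invertible, then $\varphi_{W,a}$ is also defined and continuous at $0$.

\begin{lemma}\label{l:block}
Suppose that $\Id-R$ is not angle-bounded. Let $V\subseteq X$ be a subspace of
finite codimension, and let $\delta,L>0$. Then there are a two-dimensional subspace
$W\subseteq V$ with $M_W$ invertible, a vector $a\in W$, and $\varepsilon>0$ such
that
\[
\varphi_{W,a}(0)=\delta,\qquad\|a\|^2\le2\delta,\qquad
\varphi_{W,a}(\varepsilon)\ge L .
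\]
\end{lemma}

\begin{proof}
Let $b(x,y)=\frac12(\scal{Mx}{y}-\scal{My}{x})$. By \eqref{e:coco},
\begin{equation}\label{e:sep}
|b(x,y)|=|b(y,x)|\le\sqrt2\,\|x\|\,|y|_R .
\end{equation}
Call a subspace $U$ \emph{good} if, for some $K$, we have
$|b(x,y)|\le K|x|_R|y|_R$ on $U\times U$. Since
$\scal{Mx}{y}=\scal{Jx}{Jy}_E+b(x,y)$, the space $X$ is not good.

We show that if $U$ is good and $w\in X$, then $U+\RR w$ is good. Let
$\lambda=\inf_{v\in U}|w-v|_R$. If $\lambda=0$, then $U$ is $|\cdot|_R$-dense in
$U+\RR w$. By \eqref{e:sep}, the bound then extends first in one variable and next
in the other. If $\lambda>0$, then $x=v+tw$ with $v\in U$ satisfies
$|t|\le|x|_R/\lambda$ and $|v|_R\le(1+|w|_R/\lambda)|x|_R$. The claim now follows
from \eqref{e:sep} and
\[
b(v+tw,v'+t'w)=b(v,v')+t\,b(w,v')-t'\,b(w,v).
\]
By induction on the codimension, $V$ is not good.

Fix $K>\max\{1,2L/\delta\}$, and pick $x,y\in V$ with $|b(x,y)|>K|x|_R|y|_R$. Their
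span $W$ is two-dimensional, and $b$ is nondegenerate on $W$. By \eqref{e:sep},
$|\cdot|_R$ is a norm on $W$. In a suitable orthonormal basis $(w_1,w_2)$ of $W$,
\[
M_W=\begin{pmatrix}h_1&-\nu\\ \nu&h_2\end{pmatrix},\qquad h_1\ge h_2>0 .
\]
In these coordinates,
$|b(x,y)|=|\nu||x_1y_2-x_2y_1|\le|\nu||x|_R|y|_R/\sqrt{h_1h_2}$. Hence
$\nu^2>K^2h_1h_2$. Moreover,
\[
\varphi_{W,w_1}(\varepsilon)=
\frac{h_2+\varepsilon}{(h_1+\varepsilon)(h_2+\varepsilon)+\nu^2}.
\]
For $\varepsilon=(K-1)h_2$ we have $h_2+\varepsilon=Kh_2$ and
$h_1+\varepsilon\le Kh_1$. Therefore
\[
\varphi_{W,w_1}(\varepsilon)\ge\frac{Kh_2}{2\nu^2}\ge\frac K2\,\varphi_{W,w_1}(0).
\]
Let $a$ be a multiple of $w_1$ with $\varphi_{W,a}(0)=\delta$. Then
$\varphi_{W,a}(\varepsilon)\ge L$. Finally, with $v=M_W^{-1}a$, \eqref{e:coco} gives
$\|a\|^2\le\|Mv\|^2\le2\scal{Mv}{v}=2\delta$.
\end{proof}

If $C$ is closed and convex and meets $B_r$, then $\iota_{C\cap B_r}$ has a cycle.
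By Theorem~\ref{t:classical} it has exactly one gap vector, which we denote by
$d_r(C)$.

\begin{theorem}\label{t:unique}
The following are equivalent:
\begin{enumerate}
\item $\Id-R$ is angle-bounded.
\item Every admissible $f$ has exactly one phantom cycle $e$, and $Jz_n\to e$ and
$Sz_n\to\hS e$ in norm for every approximating sequence $(z_n)$ for $f$.
\item For every closed hyperplane $C$, the function $\iota_C$ has exactly one
phantom gap vector.
\item For every closed affine subspace $C$, $d_r(C)$ converges weakly as
$r\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): By Proposition~\ref{p:basic}(iii) and \eqref{e:conj},
$\hf(u)+f^*(\hS u)\ge[\hS u,u]=-\|u\|_E^2$. So $\Phi_f\ge0$, and
Lemma~\ref{l:simons}(iv) applies.

(ii)$\Rightarrow$(iii),(iv): Take $f=\iota_C$ and $f_n=\iota_{C\cap B_{r_n}}$,
where $r_n\uparrow\infty$.

(iii)$\Rightarrow$(i): Suppose that (i) fails. By Proposition~\ref{p:basic}(iii),
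there is $u\in E$ with $y=\hS u\notin D$. Let $f=\iota_C$, where
\begin{equation}\label{e:hyper}
C=\menge{x\in X}{\scal yx=-\|u\|_E^2}.
\end{equation}
Since $y\notin D$, there are $w_n\in X$ with $\scal{y}{w_n}=1$ and $Jw_n\to0$. For
$x\in X$, the vectors $x-(\|u\|_E^2+\scal yx)w_n$ lie in $C$, and their images
under $J$ tend to $Jx$. Hence $J(C)$ is dense in $E$, and $\hf=0$. It follows that
$\Phi_f(tu)=(t^2-t)\|u\|_E^2$. So $ty$ is a phantom gap vector for every
$t\in[0,1]$, and (iii) fails.

(iv)$\Rightarrow$(i): Suppose again that (i) fails. Put $\eta_0=1$. For $k\ge1$,
apply Lemma~\ref{l:block} recursively with
\[
V=\Big(\sum_{j<k}(W_j+MW_j+M^*W_j)\Big)^\perp,\qquad
\delta=2^{-k}\eta_{k-1},\qquad L=k,
\]
to obtain $W_k$, $a_k$ and $\varepsilon_k$. Write $\varphi_k=\varphi_{W_k,a_k}$, and
choose $\eta_k\in\left]0,\eta_{k-1}/2\right]$ so that
$\varphi_j(\eta_k)\le2\varphi_j(0)$ for all $j\le k$.

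Let $W$ be the closed span of the mutually orthogonal spaces $W_k$. Put
$a=\sum_ka_k\in W$ and $\varphi=\varphi_{W,a}$. By construction, $M_W$ is the direct
sum of the operators $M_{W_k}$, so $\varphi=\sum_k\varphi_k$. Using \eqref{e:phi}
for the terms with $j>k$, we obtain
\begin{equation}\label{e:osc}
\varphi(\varepsilon_k)\ge k,\qquad
\varphi(\eta_k)\le\sum_{j\le k}2^{1-j}+\sum_{j>k}2^{1-j}\frac{\eta_{j-1}}{\eta_k}\le2 .
\end{equation}
Clearly $\eta_k\to0$. By \eqref{e:phi}, $\varepsilon_k\le\|a\|^2/k\to0$ as well.

Now let $C=\menge{x\in W}{\scal ax=1}$. For $\varepsilon>0$, the vector
$z_\varepsilon=(M_W+\varepsilon\Id)^{-1}a/\varphi(\varepsilon)$ lies in $C$ and
satisfies
\begin{equation}\label{e:zeps}
P_WMz_\varepsilon+\varepsilon z_\varepsilon=a/\varphi(\varepsilon).
\end{equation}
Thus
$\scal{Sz_\varepsilon}{x-z_\varepsilon}=\varepsilon\scal{z_\varepsilon}{x-z_\varepsilon}$
for all $x\in C$. This is nonpositive when $\|x\|\le\|z_\varepsilon\|$, so
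$Sz_\varepsilon=d_{\|z_\varepsilon\|}(C)$. By \eqref{e:zeps},
$\scal{Mz_\varepsilon}{a}=\|a\|^2/\varphi(\varepsilon)-\varepsilon$. In view of
\eqref{e:osc}, $Sz_\varepsilon$ has no weak limit as $\varepsilon\downarrow0$.

To contradict (iv), it remains to show that $\|z_\varepsilon\|\to\infty$ as
$\varepsilon\downarrow0$. Otherwise $z_\varepsilon\rightharpoonup z\in C$ along some
sequence $\varepsilon\downarrow0$, and \eqref{e:zeps} gives $P_WMz\in\RR a$. For
every $\varepsilon>0$ we then have $\scal{Mz}{z_\varepsilon-z}=0$, and so
\[
|z_\varepsilon-z|_R^2=\scal{Mz_\varepsilon}{z_\varepsilon-z}
=\varepsilon\scal{z_\varepsilon}{z-z_\varepsilon}\le\varepsilon\|z\|^2/4 .
\]
By \eqref{e:coco}, $Sz_\varepsilon\to Sz$ as $\varepsilon\downarrow0$, which we have
just excluded.
\end{proof}

\begin{remark}
Under (i), the phantom cycle solves a variational inequality in $E$ for the bounded
coercive form $-[\hS u,v]$. Once $E$ and $\hf$ are available, the implication
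(i)$\Rightarrow$(ii) is therefore in line with the existence and stability theorems
of Lions--Stampacchia \cite{LS} and Mosco \cite{mosco}. Without (i), there is no
such form on $E\times E$.
\end{remark}

\begin{example}
Let $(Rx)_k=x_{k-1}$ on $\ell^2(\ZZ)$, let $\delta_0$ be the unit vector at $0$, and
let $C=\menge{x}{x_0=1}$. Here $Y=X$ and $\delta_0\notin\ran S=D$. So $C$ is the
hyperplane \eqref{e:hyper} for $y=-2\delta_0$. The phantom gap vectors of $\iota_C$
are exactly the vectors $t\delta_0$ with $-2\le t\le0$. By Theorem~\ref{t:limits},
each of them is a norm limit of classical gap vectors.
\end{example}

The convergence in Theorem~\ref{t:unique} does not extend from $\partial f$ to
maximally monotone operators, even when $X=\RR^2$ and $R^2=\Id$.

\begin{example}
Let $R(s,t)=(-s,t)$. For $n\ge1$, put $z_n=(s_n,10^n)$, where $s_n=1$ for odd $n$
and $s_n=2$ for even $n$. Put $a_n=Sz_n-100^{-n}z_n$. For $k<n$ we have
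\[
\scal{a_n-a_k}{z_n-z_k}\ge-3+(10^{-k}-10^{-n})(10^n-10^k)>0,
\]
and also $\scal{a_n}{z_n-(3,0)}\ge3$. Hence some maximally monotone operator $A$
satisfies $0\in A(3,0)$ and $a_n\in Az_n$ for all $n$. With $r_n=\|z_n\|$ we get
$Sz_n\in(A+N_{B_{r_n}})z_n$. Thus $z_n$ is a cycle of the truncated operator, but
the gap vectors $Sz_n=(-2s_n,0)$ do not converge.
\end{example}

\subsection{Displacement mappings with closed range}

We now find the exact range of validity of Fact~\ref{f:BW}. By
Proposition~\ref{p:basic}(i), that fact is a special case of the next theorem.

\begin{theorem}\label{t:closed}
The following are equivalent:
\begin{enumerate}
\item $\ran(\Id-R)$ is closed.
\item All three conclusions of Fact~\ref{f:BW} hold for every $f\in\GF$ with
$Y\cap\dom f^*\neq\varnothing$.
\item For every such $f$, the function $\closu(f\Box\iota_{Y^\perp})$ has a cycle.
\end{enumerate}
In this case, the vector $e$ of Fact~\ref{f:BW} is the unique phantom cycle in the
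sense of Definition~\ref{d:phantom}. Moreover, $P_Yz_n\to e$ and $Sz_n\to d$ in $X$
for every approximating sequence $(z_n)$.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): By Proposition~\ref{p:basic}(ii), we have $E=D=Y$, $J=P_Y$ and
$\hS=S|_Y$, and Theorem~\ref{t:unique}(ii) holds. Let $e$ be the phantom cycle, and
put $d=Se$. Since $\|e\|_E^2=-\scal de$, Lemma~\ref{l:simons}(ii) gives
Fact~\ref{f:BW}(i). The final assertions of the theorem follow as well.

Next, $P_Yx_n\to P_Yx$ if and only if $x_n+c_n\to x$ for some $c_n\in Y^\perp$.
Hence $g=\closu(f\Box\iota_{Y^\perp})$ equals $\hf\circ P_Y$, and
Theorem~\ref{t:classical} gives Fact~\ref{f:BW}(ii). Finally, $g\in\GF$ and
$g^*=f^*+\iota_Y$, so that $g(z)+g^*(Sz)-\scal{Sz}{z}=\Phi_f(P_Yz)$. By
\eqref{e:cycle}, $z$ is a cycle of $g$ if and only if $P_Yz=e$. This is
Fact~\ref{f:BW}(iii).

(ii)$\Rightarrow$(iii): Clear.

(iii)$\Rightarrow$(i): Let $y\in Y\smallsetminus\{0\}$ and
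$C=\menge{x}{\scal yx=1}$. As $C+Y^\perp=C$, the function $\iota_C$ itself has a
cycle $z\in C$. So $Sz=ty$ for some $t\in\RR$. If $t=0$, then $z\in Y^\perp$, which
contradicts $\scal yz=1$. Hence $y\in\ran S$, and $\ran S=Y$.
\end{proof}

\section{Ergodic cycles and gap vectors}\label{s:ergodic}

Let $(\Omega,\mathcal A,\mu)$ be a complete probability space, let
$\tau\colon\Omega\to\Omega$ be an invertible ergodic measure-preserving
transformation, and let $H$ be a separable real Hilbert space. We write $v\cdot w$
and $|v|$ for the inner product and the norm of $H$. In this section,
\[
X=L^2(\Omega;H),\qquad Rx=x\circ\tau .
\]
The choice $\Omega=\ZZ/m\ZZ$ and $\tau(i)=i-1$ gives the right shift on $H^m$. In
general $R$ is unitary, so $D=\ran S$. For an irrational rotation of the circle,
$\Id-R$ is not angle-bounded (Example~\ref{ex:classes}(iv)). We show that the
analogues of decomposable sums nevertheless have a unique phantom cycle when
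$\dim H<\infty$. Three known results will be used.

\begin{fact}\label{f:tools}
Suppose that $\dim H<\infty$.
\begin{enumerate}
\item \textup{(Rockafellar \cite{rock})} Let $f_\omega\in\Gamma_0(H)$ be such that
$(\omega,v)\mapsto f_\omega(v)$ is jointly measurable. Assume that
$f_\omega(x_0(\omega))$ and $f^*_\omega(y_0(\omega))$ are integrable for some
$x_0,y_0\in X$. Then $f(x)=\int f_\omega(x(\omega))\,d\mu$ defines a function in
$\GF$, and $f^*(y)=\int f_\omega^*(y(\omega))\,d\mu$.
\item \textup{(Koml\'os \cite{komlos})} On a finite measure space, every
$L^1$-bounded sequence of $H$-valued functions has a subsequence whose Ces\`aro
means converge almost everywhere.
\item Let $\psi\colon\Omega\to\left[0,+\infty\right[$ be measurable. If the positive
or the negative part of $\psi\circ\tau-\psi$ is integrable, then
$\psi\circ\tau-\psi$ is integrable and has integral $0$.
\end{enumerate}
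\end{fact}

To see (iii), put $\psi_n=\min\{\psi,n\}$. The functions
$(\psi_n\circ\tau-\psi_n)^\pm$ have equal integrals, and they increase to
$(\psi\circ\tau-\psi)^\pm$.

\begin{lemma}\label{l:ergodic}
Suppose that $\dim H<\infty$. Let $c\in L^1(\Omega)$, and let $(x_n)$ be a sequence
in $X$ with $Sx_n\to d$ and
\[
\ell=\liminf_n\int\max\{d\cdot x_n,\,c\}\,d\mu<+\infty .
\]
Then $\ell\ge-\frac12\|d\|^2$, and $d=x\circ\tau-x$ for some measurable
$x\colon\Omega\to H$.
\end{lemma}

\begin{proof}
The case $d=0$ is trivial, so let $d\ne0$. We may assume that the integrals converge
to $\ell$. Then $(d\cdot x_n)^+$ is bounded in $L^1$. Let $\Sigma\subseteq H$ be the
support of the distribution of $d$, and let $V$ be its span. Replacing $x_n$ by
$P_Vx_n$ preserves the hypotheses and the value of $\ell$. So we may assume that
$x_n$ takes its values in $V$.

Each $Sx_n$ has mean zero, and hence so does $d$. If $v\in V$ satisfies
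$v\cdot s\le0$ for all $s\in\Sigma$, it follows that $v\cdot d=0$ a.e., and thus
$v=0$. Because the unit sphere of $V$ is compact, there are $\rho>0$ and
$s_1,\dots,s_p\in\Sigma$ with $\max_iv\cdot s_i\ge2\rho|v|$ on $V$. By ergodicity,
for almost every $\omega$ the sequence $(d(\tau^k\omega))_{k\ge0}$ comes within
$\rho$ of each $s_i$. Therefore the measurable sets
\[
\Omega_N=\menge{\omega\in\Omega}{(\forall v\in V)\
\max_{0\le k\le N}v\cdot d(\tau^k\omega)\ge\rho|v|}
\]
increase to a set of full measure. On $\Omega_N$ we have
\[
\rho|x_n|\le\sum_{k=0}^N\Big((d\cdot x_n)^+\circ\tau^k
+|d\circ\tau^k|\,|x_n\circ\tau^k-x_n|\Big).
\]
As $\|x_n\circ\tau^k-x_n\|\le k\|Sx_n\|$, this shows that
$K_N=\sup_n\int_{\Omega_N}|x_n|\,d\mu$ is finite. Thus $(x_n)$ is bounded in $L^1$
for the finite measure with density $\sum_N2^{-N}(1+K_N)^{-1}1_{\Omega_N}$. This
measure is equivalent to $\mu$.

By Fact~\ref{f:tools}(ii), the Ces\`aro means $\bar x_n$ of a subsequence converge
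a.e.\ to a measurable function $x$. Since $S\bar x_n\to d$ in $X$, we have
$x\circ\tau-x=d$. Convexity and Fatou's lemma give
$\int\max\{d\cdot x,c\}\,d\mu\le\ell$. In particular, $(d\cdot x)^+$ is integrable.
For $\psi=\frac12|x|^2$ we have
\begin{equation}\label{e:cobound}
\psi\circ\tau-\psi=d\cdot x+\tfrac12|d|^2 .
\end{equation}
Fact~\ref{f:tools}(iii) now yields $-\frac12\|d\|^2=\int d\cdot x\,d\mu\le\ell$.
\end{proof}

\begin{theorem}\label{t:ergodic}
Suppose that $\dim H<\infty$, and let $f$ be an admissible integral functional as in
Fact~\ref{f:tools}(i). Then the following hold:
\begin{enumerate}
\item $\min\Phi_f=0$, and $f$ has exactly one phantom cycle and one phantom gap
vector $d_f$.
\item $Sz_n\to d_f$ in $X$ for every approximating sequence $(z_n)$ for $f$.
\item $d_f=e\circ\tau-e$ for some measurable function $e\colon\Omega\to H$.
\end{enumerate}
\end{theorem}

\begin{proof}
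Since $D=\ran S$, there is $w\in X$ with $y=Sw\in\dom f^*$. Let $u\in\dom\Phi_f$ and
$d=\hS u$. Choose $x_n\in\dom f$ with $Jx_n\to u$ and $f(x_n)\to\hf(u)$. Put
\[
d'=d-y,\qquad x_n'=x_n-w,\qquad c=f_\omega^*(d)-f_\omega^*(y)-d'\cdot w .
\]
Then $Sx_n'\to d'$ and $c\in L^1(\Omega)$. The Fenchel--Young inequality in $H$,
used once with $d$ and once with $y$, gives
\[
f_\omega(x_n)+f_\omega^*(d)\ge y\cdot x_n+d'\cdot w+\max\{d'\cdot x_n',\,c\}
\quad\text{a.e.}
\]
We integrate and let $n\to\infty$. By \eqref{e:polar} and
Proposition~\ref{p:basic}(iv),
\[
\scal{y}{x_n}\to[Sw,u]=-\scal dw-\scal yd,\qquad
\scal{d'}{w}=\scal dw+\tfrac12\|y\|^2 .
\]
So Lemma~\ref{l:ergodic} applies to $(x_n')$, and it yields
\[
\hf(u)+f^*(d)\ge-\scal yd+\tfrac12\|y\|^2-\tfrac12\|d-y\|^2
=-\tfrac12\|d\|^2=-\|u\|_E^2 .
\]
Hence $\Phi_f\ge0$, and Lemma~\ref{l:simons}(iv) gives (i) and (ii). Taking for $u$
the phantom cycle, Lemma~\ref{l:ergodic} also gives $d_f-y=x\circ\tau-x$ with $x$
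measurable. So (iii) holds with $e=x+w$.
\end{proof}

We deduce an ergodic version of the geometry conjecture. It describes all measurable
cycles, whether or not they are square integrable.

\begin{corollary}
Suppose that $\dim H<\infty$. Let $(C_\omega)_{\omega\in\Omega}$ be nonempty closed
convex subsets of $H$ with measurable graph, and assume that
$C=\menge{x\in X}{x(\omega)\in C_\omega\text{ a.e.}}$ is nonempty. Let
$d=e\circ\tau-e$ be the phantom gap vector of $\iota_C$, as in
Theorem~\ref{t:ergodic}. For a measurable $z\colon\Omega\to H$, the following are
equivalent:
\begin{enumerate}
\item $z(\omega)=P_{C_\omega}z(\tau\omega)$ a.e.
\item $z(\omega)\in C_\omega$ and $z(\tau\omega)-z(\omega)=d(\omega)$ a.e.
\item $z=e+v$ a.e., for some $v\in H$ that belongs to $C_\omega-e(\omega)$ for almost
every $\omega$.
\end{enumerate}
\end{corollary}

\begin{proof}
(ii)$\Leftrightarrow$(iii): By ergodicity, $z-e$ is $\tau$-invariant if and only if
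it is constant a.e.

For the other implications, put $d_z=z\circ\tau-z$ and
$h=d_z\cdot z+\frac12|d_z|^2$. As in \eqref{e:cobound}, $h=\psi\circ\tau-\psi$ with
$\psi=\frac12|z|^2$. Under (i) or (ii) we have $z(\omega)\in C_\omega$ a.e., and so
\begin{equation}\label{e:h}
h\le\sigma_{C_\omega}(d_z)+\tfrac12|d_z|^2\quad\text{a.e.}
\end{equation}
Statement (i) then means that equality holds a.e.\ in \eqref{e:h}.

(ii)$\Rightarrow$(i): The right-hand side of \eqref{e:h} has integral
$\min\Phi_{\iota_C}=0$. By Fact~\ref{f:tools}(iii), $h$ has integral $0$ too. Hence
equality holds a.e.

(i)$\Rightarrow$(ii): Fix $x_0\in C$. Equality in \eqref{e:h} gives
$h\ge d_z\cdot x_0+\frac12|d_z|^2\ge\frac14|d_z|^2-|x_0|^2$. By
Fact~\ref{f:tools}(iii), $h$ is integrable with integral $0$. Thus $d_z\in X$ and
$\sigma_C(d_z)+\frac12\|d_z\|^2=0$. Let $\pi_n$ be the projection of $H$ onto its
closed ball of radius $n$ about $0$, and put $x_n=x_0+\pi_n\circ(z-x_0)$. Then
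$x_n\in C$ by convexity. Moreover, $Sx_n\to d_z$ pointwise, and
$|Sx_n-Sx_0|\le|d_z-Sx_0|$ because $\pi_n$ is nonexpansive. By dominated
convergence, $Sx_n\to d_z$ in $X$. By Proposition~\ref{p:basic}(iv), $(Jx_n)$
converges to some $u\in\overline{J(C)}$ with $\hS u=d_z$, and
$\Phi_{\iota_C}(u)=0$. Theorem~\ref{t:ergodic}(i) now gives $d_z=d$.
\end{proof}

Finally, the assumption $\dim H<\infty$ cannot be dropped from
Theorem~\ref{t:ergodic}.

\begin{example}\label{ex:infinite}
Let $\Omega=\RR/\ZZ$, let $\tau\omega=\omega+\alpha$ with $\alpha$ irrational, and let
$H=L^2(\RR/\ZZ)$. Let $U_\omega$ be translation by $\omega$ on $H$. The operator
$\Id-U_\alpha$ is not angle-bounded. So the construction \eqref{e:hyper} provides
$y\in H\smallsetminus\{0\}$ and $C_0=\menge{v\in H}{y\cdot v=-\frac12|y|^2}$ with
$\RR y\subseteq\overline{(U_\alpha-\Id)(C_0)}$. Put $C_\omega=U_\omega(C_0)$, and let
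$C$ be the set of square integrable selections of $(C_\omega)$.

Define an isometry $T\colon H\to X$ by $(Tv)(\omega)=U_\omega v$. Then
$RT=TU_\alpha$ and $T(C_0)\subseteq C$. Hence $tTy\in\overline{S(C)}$ for all
$t\in\RR$. Furthermore,
\[
\sigma_C(tTy)+\tfrac12\|tTy\|^2=\tfrac12(t^2-t)|y|^2 .
\]
Therefore $tTy$ is a phantom gap vector of $\iota_C$ for every $t\in[0,1]$.
\end{example}

\end{document}
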